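# Player-Wise Versus Common Random Reshuffling in Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stability of random reshuffling (RR) in strongly monotone games depends on whether the players share their permutation. Consider $N$ players, Lipschitz constant $L$, and condition number $\kappa$ above an absolute constant. The largest stepsize $\alpha$ below which convergence holds for every game and every sample size satisfies
$$L\alpha=\exp\!\big(-\Theta(\log\kappa+\sqrt{\log\kappa\,\log N})\big)$$
when the players reshuffle independently. With a common permutation, it satisfies $L\alpha=(\kappa N)^{-\Theta(1)}$. Independence therefore reduces the dependence on $N$ from polynomial to subpolynomial, but cannot remove it. Below a stepsize of the first order, player-wise RR matches the mean-square guarantee of with-replacement sampling after any number of epochs, and improves on it for small stepsizes. This guarantee holds under partial-decision information and requires monotonicity only of the averaged game. The lower bounds are smooth games in which with-replacement sampling converges linearly, while RR returns to its initial point after every epoch.

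## 1 Introduction

Nash equilibrium (NE) is the standard model for a network of agents that minimize coupled costs. In many applications, each cost is an average over $m$ recorded scenarios, and each agent observes only its neighbors. An equilibrium-seeking method must then specify how the joint action is estimated and in which order the scenarios are processed.

Consensus-based estimation was developed in [2], and stochastic methods under partial-decision information were studied in [3]. Hu, Sun, Chen, Wang and Wang [1] introduced RR into this setting. In their method, each player draws its own permutation, and a common permutation is one of their numerical baselines. They prove an $O(\alpha^2)$ mean-square error for $\alpha\le\mu/(mL^2)$, where $\mu$ is the monotonicity modulus. Their proof applies to arbitrary orders, so it does not distinguish the two sampling rules.

In minimization, the theory of RR is well developed [4]. Liu [5] showed that RR dominates with-replacement stochastic gradient descent (SGD) at stepsizes independent of $m$ when every component is convex. When only the averaged operator is strongly monotone, the rate $\tilde O(1/(mK^2))$ after $K$ epochs is known for stepsizes $O(1/m)$ and $K\gtrsim\kappa^2$ [6, 7]; see the survey [8]. At larger stepsizes, a cyclic order can blow up on nonconvex components [9]. Coordinating permutations can help in distributed minimization [10].

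However, these results do not say whether the players of a game should share a permutation, or how large a stepsize they can safely use. This paper answers both questions, up to absolute constants in the exponent. Its contributions are as follows.

(1) We prove that player-wise RR converges for $\alpha\le1/(\Gamma L)$, where $\Gamma=(2\kappa)^{O(1)}\exp(O(\sqrt{\log 2\kappa\,\log N}))$ does not depend on $m$. Its error bound is within an absolute constant of the SGD bound, with no minimum number of epochs.

(2) We construct games in which every without-replacement order stalls, although SGD converges linearly. They have $\exp(O(\log^2m/\log\kappa))$ players. If the permutation is common, $O(m\log m)$ players suffice.

(3) We deduce matching upper and lower stability limits for both rules. To our knowledge, this is the first proof that independent reshuffling is more stable than common reshuffling.

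Several ingredients come from earlier work. Controlling adaptivity by description length is standard in adaptive data analysis [11]. We use an auxiliary sequence with noise frozen at the solution, in the spirit of [4], and the swap coupling of [12, 13]. Iterates that store past samples appear in the nonsmooth lower bounds of [14, 15]. The new ingredients are a recursion that repeatedly shrinks the set of biased players, and a hierarchy of players showing that the loss in this recursion is unavoidable.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or induced norm, $\mathbb P_\Omega$ for projection, and $\otimes$ for the Kronecker product. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between occurrences. The relation $\asymp$ means equality up to absolute factors.

## 2 Problem Formulation

### 2.1 Noncooperative Game and Nash Equilibrium

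Each of $N\ge2$ players solves
$$\min_{x_i\in\Omega_i}\ \frac1m\sum_{\ell=1}^m f_i(x_i,x_{-i};\ell).$$
Put $F_{i,\ell}=\nabla_{x_i}f_i(\cdot\,;\ell)$, $F_i=\frac1m\sum_\ell F_{i,\ell}$ and $F=(F_1,\dots,F_N)$.

**Assumption 1.** Each $\Omega_i$ is a nonempty compact interval, and $\Omega=\prod_i\Omega_i$.

**Assumption 2.** Each $f_i(\cdot\,;\ell)$ is continuously differentiable and convex in $x_i$. For every tuple $(\ell_1,\dots,\ell_N)$, the map $(F_{1,\ell_1},\dots,F_{N,\ell_N})$ is $L$-Lipschitz on $\Omega$.

**Assumption 3.** $\langle F(x)-F(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ on $\Omega$, where $\mu>0$.

The tuple-wise Lipschitz condition is the one used in [1, Lemma 1]. The game has a unique NE $x_\star$, and $x_\star=\mathbb P_\Omega[x_\star-\alpha F(x_\star)]$ for all $\alpha>0$. Define
$$\kappa=L/\mu,\qquad \sigma_i=\max_\ell|F_{i,\ell}(x_\star)-F_i(x_\star)|,\qquad \sigma^2=\sum_i\sigma_i^2 .$$

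### 2.2 Random Reshuffling (RR)

Steps are numbered $t=0,1,\dots$, and epoch $k$ consists of the steps $km,\dots,km+m-1$. Player $i$ uses component $\pi_t^i$ at step $t$.

The players are partitioned into groups of size at most $d$. In every epoch, each group independently draws a uniform permutation of $[m]$, which all its members follow. *Player-wise RR* has $d=1$. *Common RR* has a single group, so $d=N$. Groups also represent vector-valued players with box constraints. In SGD, the indices are drawn uniformly and independently over time.

## 3 Reshuffled Nash Equilibrium Seeking under Partial-Decision Information

### 3.1 Communication Graph and Compact Dynamics

**Assumption 4.** The communication graph is undirected and connected, with symmetric weights $a_{ij}$ that are positive exactly on its edges. The consensus stepsize satisfies $0<\omega\le1/(2\max_i\sum_ja_{ij})$.

Player $i$ holds an estimate $y_i\in\Omega$ of the joint action. One consensus round, as in [1, 2], is
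$$y_{ij}\leftarrow y_{ij}-\omega\Big(\sum_{l}a_{il}(y_{ij}-y_{lj})+a_{ij}(y_{ij}-x_j)\Big).\tag{1}$$
This is a convex combination, so the estimates remain in $\Omega$. It multiplies the stacked disagreement $y-\mathbf 1\otimes x$ by $I-\omega H$, where $H=L_{\mathcal G}\otimes I+\operatorname{diag}(a_{ij})$ and $L_{\mathcal G}$ is the graph Laplacian. Since $H$ is positive definite and $\omega\|H\|\le3/2$, we have $q:=\|I-\omega H\|<1$.

**Algorithm 1.** Start from $x_0\in\Omega$ and $y_0\in\Omega^N$. At step $t$:

1. Apply $\tau$ rounds of (1) to $y_t$, with $x=x_t$, to obtain $y_{t+1}$.
2. Each player sets $x_{i,t+1}=\mathbb P_{\Omega_i}[x_{i,t}-\alpha F_{i,\pi^i_t}(y_{i,t+1})]$.

Unlike the method of [1], Algorithm 1 permits several consensus rounds and projects at every step. Projecting only once per epoch creates an error even without sampling noise [16]. *Exact information* means $y_{i,t+1}=x_t$ and is included by setting $q^\tau=0$.

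### 3.2 Local Windows for the Partial-Information Analysis

In the analysis we translate so that $x_\star=0$, and write
$$F_{i,\ell}(x)=F_i(x)+\xi_{i,\ell}+h_{i,\ell}(x),\qquad \xi_{i,\ell}=F_{i,\ell}(0)-F_i(0).$$
Both $\xi_{i,\ell}$ and $h_{i,\ell}(x)$ sum to zero over $\ell$. Also $h_{i,\ell}(0)=0$, and Assumption 2 gives
$$\sum_i\max_\ell|h_{i,\ell}(x)-h_{i,\ell}(x')|^2\le4L^2\|x-x'\|^2.\tag{2}$$
Let $\xi_t$ and $h_t$ be the stacked terms selected at step $t$. Put $\rho=1-\alpha\mu/2$ and $\lambda=1-\alpha\mu/4$. For $\alpha\le\mu/L^2$, the map $x\mapsto x-\alpha F(x)$ is $\rho$-Lipschitz.

The first lemma controls a perturbation through its partial sums.

**Lemma 1.** Let $\alpha\le\mu/L^2$, and let $e_t\ge0$ satisfy $\lambda e_t\le e_{t+1}\le e_t$. Suppose that $x_0,x'_0\in\Omega$ and
$$x_{t+1}=\mathbb P_\Omega[x_t-\alpha F(x_t)+c_t+S_{t+1}-S_t+\alpha v_t],\qquad x'_{t+1}=\mathbb P_\Omega[x'_t-\alpha F(x'_t)+c_t],$$
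where $S_0=0$, $|S_{t,i}|\le w_ie_t$ and $\|v_t\|\le\nu e_t$. Then
$$\|x_t-x'_t\|\le\rho^t\|x_0-x'_0\|+(14\kappa\|w\|+4\nu/\mu)e_t .$$

*Proof.* See Appendix A. ∎

**Lemma 2.** For each $t$ in a finite set $I$, fix a player $i(t)$ and a function $\phi_t:[m]\to[-A_t,A_t]$ with zero sum. Then $Z=\sum_{t\in I}\phi_t(\pi_t^{i(t)})$ satisfies
$$\Pr\Big(|Z|>y\big(\textstyle\sum_tA_t^2\big)^{1/2}\Big)\le2e^{-y^2/18},\qquad y>0.$$
Now condition on the indices at a fixed set of times outside $I$ that contains at most $\varepsilon m\le m/2$ times of each epoch meeting $I$. The bound then holds with $|Z|-2\varepsilon\sum_tA_t$ in place of $|Z|$.

*Proof.* See Appendix B. ∎

Fix a sufficiently large $C_0$. Call $\theta\ge d$ *admissible* if some integer $J\ge1$ satisfies
$$N<\theta^J,\qquad(C_0\kappa)^{J+2}\le\theta.\tag{3}$$
Suppose that $\theta$ is admissible and $q^\tau\sqrt N\le\alpha L\le\theta^{-200}$. Set $\varepsilon=\theta^{-6}$ and $W_0=\lceil120\log\theta/(\alpha\mu)\rceil$. If $m>W_0$, let $W=W_0$. Otherwise, let $W$ be the least multiple of $m$ that is at least $W_0$. Then
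$$\kappa^3\le\theta\le W^{1/200},\qquad\log N\le\theta,\qquad2\alpha LW\le\theta,\qquad\lambda^W\le\theta^{-30},\qquad \lambda^{2W}\ge e^{-\theta}.\tag{4}$$

A *window* is an interval of $n\in[W,2W]$ steps. It must lie within one epoch if $m>W_0$, and be a union of epochs otherwise. Within a window, we count time from its start and put $\Xi(t)=\sum_{t'<t}\xi_{t'}$. We use one of two noise scales:

- (I) $b=\theta\sqrt{W\log W}$ and $s=\alpha\sigma b$;
- (II) if $m\le W_0$, $b=\min\{m,\theta\sqrt{m\log W}\}$ and $s=\alpha\sigma b/\varepsilon$.

The window is *quiet* if $|\Xi_i(t)|\le b\sigma_i$ for all $i$ and $t$. Finally, put
$$Y_t=\|y_t\|/\sqrt N,\qquad M_t=\max\{\|x_t\|,Y_t/2\}.$$

**Lemma 3.** Fix a window, $r\ge0$ with $r+s>0$, and $\hat x\in\Omega$ with $\|\hat x\|\le r$. Let $e_t=\lambda^tr+s$ and
$$z_0=\hat x,\qquad z_{t+1}=\mathbb P_\Omega[z_t-\alpha(F(z_t)+\xi_t)].\tag{5}$$
There is an event $\mathcal E$, determined by the indices in the window, with the following properties.

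(a) $\Pr(\mathcal E^c)\le e^{-\sqrt W}$. This also holds under the conditioning in Lemma 2, with $I$ equal to the window.

(b) If $\mathcal E$ occurs and the window is quiet, then every initial state with $M_0\le r$ and $\|x_0-\hat x\|\le\varepsilon r$ satisfies
$$\|x_t-z_t\|\le\theta^{-5}e_t,\qquad M_t\le\theta e_t,\qquad0\le t\le n.$$

*Proof.* See Appendix C. ∎

Lemma 3 is where independence between players matters. If only $k$ groups have biased samples, the trajectory has a description of length proportional to $k$. Such a trajectory can bias at most $k/\theta$ independent groups. After $J$ repetitions no biased group remains, and each repetition costs a factor $O(\kappa)$. This balance produces (3).

### 3.3 Constant-Stepsize Convergence

**Theorem 1.** There is an absolute constant $C$ such that the following holds under Assumptions 1–4. Let
$$\Gamma=(2d\kappa)^C\exp\!\big(C\sqrt{\log2\kappa\,\log N}\big),\qquad 0<\alpha\le\frac1{\Gamma L},\qquad q^\tau\sqrt N\le\alpha L.$$
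Put $D_0^2=\|x_0-x_\star\|^2+\|y_0-\mathbf 1\otimes x_\star\|^2/N$ and $\ell_\alpha=\min\{m,\log(1/(\alpha\mu))\}$. Then, for every $m\ge1$ and $K\ge0$,
$$\mathbb E\|x_{Km}-x_\star\|^2\le Ce^{-\alpha\mu mK/4}D_0^2+C\sigma^2\min\Big\{\frac\alpha\mu,\ \Gamma\alpha^2m\,\ell_\alpha\Big\}.$$

*Proof.* See Appendix D. ∎

**Remark 1.** The term $\alpha\sigma^2/\mu$ is the usual SGD error. Take $\alpha=8\log(mK)/(\mu mK)$, which is permitted once $mK\ge8\kappa\Gamma\log(mK)>0$. The bound becomes
$$\tilde O\Big(\frac{D_0^2}{(mK)^2}+\frac{\sigma^2}{\mu^2mK}\min\Big\{1,\frac\Gamma K\Big\}\Big).$$
For player-wise RR and fixed $\kappa$, a single epoch is thus covered as soon as $m$ exceeds a threshold of size $N^{o(1)}$. For unconstrained problems with $\alpha=O(\mu/(mL^2))$, the coefficient of $1/(mK^2)$ in [6] is better than ours.

## 4 Comparison of Sampling Rules

We now compare the rules under exact information, so that every difference is due to sampling.

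**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\kappa\ge C$, $m\ge\kappa^3$ and $\alpha=\log m/(\mu m)$.

(i) If $N\ge\exp(C\log^2m/\log\kappa)$, there are a game satisfying Assumptions 1–3 with $\sigma=0$ and a point $x_0\ne x_\star$ such that
$$x_{Km}=x_0\quad\text{for all }K,$$
whatever permutations the players use.

(ii) If $N\ge Cm\log m$, there is such a game in which the same identity holds whenever the players use a common permutation in each epoch.

In both games, every component cost is $C^\infty$ and strongly convex in the player's own action. SGD with the same stepsize satisfies $\mathbb E\|x_{Km}-x_\star\|^2\le m^{-K}\|x_0-x_\star\|^2$.

*Proof.* See Appendix E. ∎

In these games, some players record, at a very small amplitude, which samples were used in the first half of the epoch. Given this record, another player's unused samples can all push in one direction while its averaged gradient is unchanged. The players form trees in which each level amplifies the record by a power of $\kappa$. At the roots, the amplified push cancels the progress of the epoch. Private permutations need a separate record for each player, which forces the trees to branch.

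**Remark 2.** In these games projection acts only at the last step of an epoch, so Theorem 2 also holds for epoch-end projection. Nonconvergence also persists under partial-decision information for all sufficiently large $\tau$; see Appendix E.

Define the *stability limit* of a sampling rule, for given $N,L,\mu$, as the supremum of all $\bar\alpha$ with the following property: for every $\alpha\in(0,\bar\alpha]$, every $m$, every game satisfying Assumptions 1–3 with $\sigma=0$, and every $x_0$, we have $\mathbb E\|x_{Km}-x_\star\|^2\to0$.

**Theorem 3.** For all $N\ge2$ and $\kappa\ge C$, the stability limits of SGD, player-wise RR and common RR satisfy
$$\frac1\kappa\le L\alpha_{\rm SGD}\le\frac2\kappa,$$
$$\log\frac1{L\alpha_{\rm PW}}\asymp\log\kappa+\sqrt{\log\kappa\,\log N},\qquad\log\frac1{L\alpha_{\rm COM}}\asymp\log\kappa+\log N.$$
In particular, for fixed $\kappa$ and $N\to\infty$, $\alpha_{\rm PW}/\alpha_{\rm COM}\ge N^{1-o(1)}$.

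*Proof.* See Appendix F. ∎

## 5 Conclusion

Independent and common reshuffling have different stability limits in large strongly monotone games. The first decays subpolynomially in the number of players, the second decays polynomially, and neither equals the limit of SGD. These are worst-case statements with large, unoptimized constants, and they are not numerical tuning rules. The sharp constants in the exponents, action sets other than boxes, and the limits with a single consensus round remain open.

## Appendix

### A Proof of Lemma 1

Let $\delta_t=x_t-x'_t$ and $Q_t=\prod_i[S_{t,i}-w_ie_t,\ S_{t,i}+w_ie_t]$. This box contains $0$. Write $\delta_t=\varphi_t+\zeta_t$ with $\zeta_t=\mathbb P_{Q_t}[\delta_t]$. Then $\|\zeta_t\|\le2\|w\|e_t$. The point $x'_t+\varphi_t$ lies coordinatewise between $x'_t$ and $x_t$, so it belongs to $\Omega$.

Projection onto $\Omega$ multiplies each coordinate of a difference by a number in $[0,1]$. This cannot increase the distance of that difference from $Q_{t+1}$. Moreover, $\zeta_t+S_{t+1}-S_t$ lies within $(e_t-e_{t+1})\|w\|\le\alpha L\|w\|e_t$ of $Q_{t+1}$. Hence
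$$\begin{aligned}\|\varphi_{t+1}\|&\le\|\varphi_t-\alpha(F(x_t)-F(x'_t))\|+\alpha(L\|w\|+\nu)e_t\\&\le\rho\|\varphi_t\|+\alpha(3L\|w\|+\nu)e_t,\end{aligned}$$
where the second line replaces $F(x_t)$ by $F(x'_t+\varphi_t)$. Iterate, and use $\|\varphi_0\|\le\|\delta_0\|$ together with
$$\alpha\sum_{t'<t}\rho^{t-1-t'}e_{t'}\le\frac{\alpha e_t}{\lambda-\rho}=\frac{4e_t}\mu.\qquad∎$$

### B Proof of Lemma 2

Under the conditioning, the free positions of each permutation contain a uniform ordering of the remaining indices. Therefore
$$|\mathbb E\phi_t|\le\frac{\varepsilon mA_t}{m-\varepsilon m}\le2\varepsilon A_t.$$
Without conditioning, this mean is zero.

Reveal the permutations one at a time, and the free positions of each in order. For the current permutation, let $A'_t=A_t$ if its position $t$ enters $Z$, and $A'_t=0$ otherwise. Let $\bar A_t$ be the average of $A'$ over its later free positions, or zero if there are none.

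Two possible values at position $t$ can be coupled by a transposition with a uniformly distributed later position. Thus the increment of the Doob martingale of $Z$ lies in an interval of length $2(A'_t+\bar A_t)$. Hardy's inequality gives $\sum\bar A_t^2\le4\sum (A'_t)^2$. The squared lengths, over all permutations, therefore sum to at most $36\sum_{t\in I}A_t^2$. The Azuma–Hoeffding inequality proves both claims. ∎

### C Proof of Lemma 3

For a path $x$, let $\|x\|_e=\max_t\|x_t\|/e_t$, and put $R=\|x\|_e$ for the true path. We read $\sigma_i/\sigma$ as $0$ when $\sigma=0$. Comparisons between powers of $W$ use (4) and the size of $C_0$.

*Step 1: deterministic bounds.* Let $\gamma_t$ be the gradient error caused by the estimates, so that
$$x_{t+1}=\mathbb P_\Omega[x_t-\alpha(F(x_t)+\xi_t+h_t(x_t)+\gamma_t)].$$
Since $q^\tau\sqrt N\le\varepsilon$, we have $\|y_{t+1}-\mathbf 1\otimes x_t\|\le\varepsilon(Y_t+\|x_t\|)$. Thus
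$$\|\gamma_t\|\le\varepsilon L(Y_t+\|x_t\|),\qquad Y_{t+1}\le\|x_t\|+\varepsilon(Y_t+\|x_t\|).$$
Comparison with $0=\mathbb P_\Omega[-\alpha F(0)]$ gives $M_{t+1}\le(1+2\alpha L)M_t+\alpha\sigma$. As $s\ge2\alpha\sigma$, every realization satisfies
$$M_t\le e^{2\theta}(M_0+Ws).\tag{6}$$
If $M_0\le r$, then (6) and induction on the recursion for $Y_t$ give
$$R\le2We^{3\theta},\qquad\|Y\|_e\le2(1+R),\qquad\|\gamma\|_e\le3\varepsilon L(1+R).\tag{7}$$

*Step 2: a short summary of the noise.* In case (II), set $\hat\Xi=0$. In case (I), let $D_i=\varepsilon\sqrt W\sigma_i$ and $\hat\Xi_i(0)=0$. Keep $\hat\Xi_i$ constant while it is within $2D_i$ of $\Xi_i$, and otherwise reset it to the nearest multiple of $D_i$.

The total variation of $\Xi_i$ is at most $2W\sigma_i$, so there are at most $2\sqrt W/\varepsilon$ resets. Each has fewer than $W^2$ choices of time and value. The *summary* of a group is the collection of its paths $\hat\Xi_i$. It depends only on that group's indices and takes at most $\exp(W^{0.6})$ values. In both cases, a quiet window satisfies
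$$\alpha|\Xi_i(t)|\le s\sigma_i/\sigma,\qquad\alpha|\Xi_i(t)-\hat\Xi_i(t)|\le\varepsilon s\sigma_i/\sigma.\tag{8}$$

*Step 3: the event $\mathcal E$.* Divide the window into $B=\lceil\theta^{14}\rceil$ consecutive blocks $I_p$, with starting times $t_p$ and lengths in $[W/(2B),4W/B]$. The envelope $e_t$ varies by a factor of at most two on a block.

For $v=(v_1,\dots,v_B)\in(\mathbb R^N)^B$, put $\|v\|_e=\max_p\|v_p\|/e_{t_p}$. Define the path $X(v)$ by $X_0=\hat x$ and
$$X_{t+1}=\mathbb P_\Omega\big[X_t-\alpha\big(F(X_t)+\hat\Xi(t+1)-\hat\Xi(t)+v_p\big)\big],\qquad t\in I_p .$$

Let $\mathcal V_k$ consist of those $v$ for which each $v_p$ is supported on at most $k$ groups, with entries that are multiples of $\varepsilon Le_{t_p}/\sqrt N$ of modulus at most $4LWe^{3\theta}e_{t_p}$. Counting supports and values gives
$$\log|\mathcal V_k|\le CkdB(\theta+\log W)\le kW^{0.1}.$$

Call a group *biased* for $(v,p)$ if one of its players $i$ satisfies
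$$\Big|\frac1{|I_p|}\sum_{t\in I_p}h_{i,\pi_t^i}(X_t(v))\Big|>3\varepsilon\Big(\frac1{|I_p|}\sum_{t\in I_p}\max_\ell h_{i,\ell}(X_t(v))^2\Big)^{1/2}.\tag{9}$$
Let $\mathcal E$ be the event that, for all $0\le k\le N$, all $v\in\mathcal V_k$ and all $p$, at most $\lfloor k/\theta\rfloor$ groups are biased.

To prove (a), work under the conditional law in its statement. The groups are still independent. For a deterministic path in (9), Lemma 2 bounds the probability that a given group is biased by
$$2d\exp(-\varepsilon^2|I_p|/18)\le\exp(-2W^{0.8}),$$
because $\varepsilon^2|I_p|\ge W^{0.87}/4$.

Call a value of a summary *typical* if its probability is at least $\exp(-W^{0.7})$. Some group has an atypical summary with probability at most $N\exp(W^{0.6}-W^{0.7})$.

Now condition on typical values of all summaries. Every $X(v)$ becomes deterministic, and the groups remain independent. Each group is biased with probability at most
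$$\exp(W^{0.7}-2W^{0.8})\le N^{-1}\exp(-W^{0.8}).$$
Put $k'=\lfloor k/\theta\rfloor+1$, so $k\le\theta k'$. For fixed $k$ and $p$, the probability that some $v\in\mathcal V_k$ has $k'$ biased groups is at most
$$\exp(kW^{0.1}-k'W^{0.8})\le\exp(-W^{0.8}/2).$$
Summing over $k$ and $p$, and adding the atypical case, proves (a).

*Step 4: removing the biased groups.* Assume the hypotheses of (b). Define the block averages along the true path,
$$u_p=\frac1{|I_p|}\sum_{t\in I_p}h_t(x_t).$$
The partial sums of $h_t(x_t)-u_p$ vanish at block boundaries. Within block $p$, their $i$th coordinate is bounded by $c_{p,i}=2\sum_{t\in I_p}|h_{i,\pi_t^i}(x_t)|$. By (2), $\|c_p\|\le16LWRe_{t_p}/B$. After multiplication by $\alpha$, these sums satisfy the width condition of Lemma 1 with
$$w_i=2\alpha\max_p\frac{c_{p,i}}{e_{t_p}},\qquad\|w\|\le\frac{32\alpha LWR}{\sqrt B}\le16\varepsilon R.$$
Lemma 1, (7) and (8) now give, for every $v$,
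$$\|x-X(v)\|_e\le C\kappa\big(\varepsilon(1+R)+\|u-v\|_e/L\big),\tag{10}$$
$$\|x-z\|_e\le C\kappa\big(\varepsilon(1+R)+\|u\|_e/L\big).\tag{11}$$

Set $k_0=N$, $k_{j+1}=\lfloor k_j/\theta\rfloor$ and $E_j=\min_{v\in\mathcal V_{k_j}}\|u-v\|_e/L$. By (2) and (7), rounding $u$ toward zero gives $E_0\le\varepsilon$.

Let $v$ attain $E_j$, and put $D=\|x-X(v)\|_e$. Form $v'_p$ by rounding $u_p$ toward zero on the groups biased for $(v,p)$ and setting all other entries to zero. On $\mathcal E$, we have $v'\in\mathcal V_{k_{j+1}}$. On the other groups, compare $h_t(x_t)$ with $h_t(X_t(v))$, and use (2) and the failure of (9). This gives
$$E_{j+1}\le\varepsilon+2D+6\varepsilon(R+D).$$
By (10), there is an absolute $C_1$, independent of $C_0$ and at least the constant in (11), such that
$$E_{j+1}+\varepsilon(1+R)\le C_1\kappa\big(E_j+\varepsilon(1+R)\big).$$
By (3), $k_J=0$, so $E_J=\|u\|_e/L$. For $C_0\ge64C_1$, (11) yields
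$$\|x-z\|_e\le2(C_1\kappa)^{J+1}\varepsilon(1+R)\le\frac{\theta^{-5}}{32\kappa}(1+R).$$

Finally, compare $z$ with the constant path $0$. Lemma 1, with the constant envelope $s$, and (8) give
$$\|z_t\|\le\rho^t\|\hat x\|+14\kappa s.\tag{12}$$
Thus $1+R\le16\kappa+\|x-z\|_e$, and hence $\|x-z\|_e\le\theta^{-5}$. By (7), $M_t\le(1+R)e_t\le\theta e_t$. ∎

### D Proof of Theorem 1

Take $J=\lfloor\sqrt{\log N/\log2\kappa}\rfloor+1$. Every $\theta\ge\max\{d,(C_0\kappa)^{J+2},2N^{1/J}\}$ is admissible. Hence every $\theta\ge\Gamma^{1/200}$ is admissible if $C$ is large.

We prove the first term of the minimum using (I) and $\theta=(\alpha L)^{-1/200}$. We prove the second using (II) and $\theta=\Gamma^{1/200}$. If (II) is unavailable, then $\alpha\mu m\ge1$ and the first term is the smaller one. We may assume $M_0+s>0$, since otherwise the path stays at $0$. Put $T=Km$, and suppose first that $T\ge W$.

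*Step 1: joint failure probabilities.* Partition the first $T$ steps into windows of lengths $n_0,n_1,\dots$. If $m>W_0$, do so by dividing every epoch into $\lfloor m/W\rfloor$ nearly equal parts. For given parameters $(r,\hat x)$, call a window *bad* if it is not quiet or $\mathcal E$ fails, and *good* otherwise. We claim that, for any $f$ distinct windows with deterministic parameters,
$$\Pr(\text{all are bad})\le p_0^f,\qquad p_0=W^{-\theta^2/100}.\tag{13}$$

Suppose that $f'$ specified windows are not quiet. Choose a violating player, time and sign in each; there are at most $(4NW)^{f'}$ choices. The corresponding sum of the quantities $\pm\Xi_i(t)/\sigma_i$ exceeds $f'b$. It has at most $2Wf'$ terms in case (I). In case (II), it has at most $mf'$ terms after complete epochs are deleted, and a violation is impossible if $b=m$. Lemma 2 bounds the probability by
$$2(4NW)^{f'}W^{-\theta^2f'/36}\le W^{-\theta^2f'/40}.$$

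Next suppose that $\mathcal E$ fails in $f'$ specified windows. Color the windows cyclically with $\lceil2/\varepsilon\rceil$ colors. For any window, the other windows of its color occupy at most $\varepsilon m$ steps of each epoch that it meets. Some color contains at least $\varepsilon f'/3$ of the specified windows. Applying Lemma 3(a) successively to these gives the bound $\exp(-\sqrt W\varepsilon f'/3)\le W^{-\theta^2f'/40}$.

At least half of $f$ bad windows fail in the same way. A union bound gives $2^{f+1}W^{-\theta^2f/80}$, which proves (13).

*Step 2: a dominating sequence.* Put $\bar s=2\theta s$, $\Lambda=2We^{2\theta}$ and $r_0=\max\{M_0,\bar s\}$. Test window $j$ with $\hat x=0$ and $r=r_j/\varepsilon$, and set
$$r_{j+1}=\begin{cases}\max\{\tfrac12\lambda^{n_j/2}r_j,\ \bar s\}&\text{if it is good},\\ \Lambda r_j&\text{if it is bad}.\end{cases}$$
Let $T_j$ be its starting time. Lemma 3(b), (4) and (6) show by induction that $M_{T_j}\le r_j$. Also,
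$$p_0\Lambda^2\le\theta^{-28}\lambda^{2W}.\tag{14}$$

To bound $\mathbb Er_j^2$, let $i\le j$ be the last index with $r_i=\bar s$, or $i=0$ if there is none. Once $i$ and the set of bad windows among $i,\dots,j-1$ are specified, the values $r_i,\dots,r_j$ are deterministic. Thus (13) applies to each such specification. Put $\bar r_0=r_0$ and $\bar r_i=\bar s$ for $i\ge1$. Summing over specifications gives
$$\mathbb Er_j^2\le\sum_{i=0}^j\bar r_i^2\prod_{l=i}^{j-1}\Big(\frac{\lambda^{n_l}}4+p_0\Lambda^2\Big)\le\lambda^{T_j}M_0^2+3\bar s^2.\tag{15}$$
Keeping only the specifications in which window $j-1$ is bad gives
$$\mathbb E\big[r_j^2\,\mathbf 1_{\{j-1\text{ bad}\}}\big]\le p_0\Lambda^2\big(\lambda^{T_{j-1}}M_0^2+3\bar s^2\big).\tag{16}$$

In case (II), $\bar s^2\le4\theta^{16}\alpha^2\sigma^2m\min\{m,\log W\}$ and $\log W\le2\log(1/(\alpha\mu))$. So (15) proves the second bound.

*Step 3: the SGD-level bound.* Let $z$ follow (5), started from $0$ at a deterministic time. Put $g_t=z_t-\alpha(F(z_t)-F(0))$. Then $\|z_{t+1}\|\le\|g_t-\alpha\xi_t\|$ and $\|g_t\|^2\le(1-\alpha\mu)\|z_t\|^2$.

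Swap positions $t$ and $t'$ of the current epoch in every permutation. This preserves the law. It changes $g_t$ by at most $2\alpha\sigma$, since it alters at most one earlier input and the subsequent maps are nonexpansive. Therefore
$$|\mathbb E\langle g_t,\xi_t\rangle-\mathbb E\langle g_t,\xi_{t'}\rangle|\le2\alpha\sigma^2.$$
The $\xi_{t'}$ sum to zero over the epoch, so $|\mathbb E\langle g_t,\xi_t\rangle|\le2\alpha\sigma^2$. It follows that $\mathbb E\|z_{t+1}\|^2\le(1-\alpha\mu)\mathbb E\|z_t\|^2+5\alpha^2\sigma^2$, and hence
$$\mathbb E\|z_t\|^2\le5\alpha\sigma^2/\mu.\tag{17}$$

In case (I), our choice of $\theta$ gives $\log W\le C\log\theta$ and $s^2\le\theta^3\alpha\sigma^2/\mu$. Let $T=T_j$, and start $z$ at time $T_{j-1}$. If the last window is good, Lemma 3 gives
$$\|x_T\|\le\|z_T\|+\theta^{-14}\lambda^{n_{j-1}/2}r_{j-1}+\theta^{-5}s.$$
Use (15) and (17) on this event, and (14) and (16) on its complement. This gives $\mathbb E\|x_T\|^2\le C\lambda^TM_0^2+C\alpha\sigma^2/\mu$.

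*Step 4: short horizons.* If $0<T<W$, apply Lemma 3 to the first $W$ steps with $\hat x=x_0$ and $r=M_0$. Let $z^0$ solve (5) from $0$. If the window is good, then
$$\|x_T\|\le2\lambda^TM_0+\|z^0_T\|+\theta^{-5}s.$$
Bound $z_T^0$ by (17) in case (I), and by (12) in case (II). By (6), (13) and (14), the bad event contributes at most $\theta^{-28}\lambda^{2W}(M_0^2+s^2)$.

Since $M_0\le D_0$ and $\lambda^T\le e^{-\alpha\mu T/4}$, the theorem follows. ∎

### E Proof of Theorem 2

Symbols introduced here are local to this appendix. We first prove (i), prescribing the trajectories over one epoch and then constructing a game that generates them. Put
$$m'=\lfloor m/2\rfloor,\quad n=8m,\quad J+1=\Big\lceil\frac{860\log m}{\log\kappa}\Big\rceil,$$
$$\varrho=m^{-120/m},\quad\varrho_0=1-2\alpha\mu,\quad\beta=\alpha L/40.$$
For large $C$, we have $\beta\le1$, $\varrho_0^m\ge m^{-3}$ and $2\alpha\mu\le1-\varrho\le\alpha L/4$.

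*Step 1: players and codes.* Take three complete $n$-ary trees of depth $J$. Every node is a player, and a node $v$ of depth $h$ has weight $w_v=n^{-h/2}$. Each non-leaf $v$ also has $m'$ *recorder* players $(v,s)$, $1\le s\le m'$. The total is at most $(8m)^{J+1}\le\exp(C\log^2m/\log\kappa)$. Any further players have cost $\mu x_i^2/2$ and start at zero.

Assign to each pair $(S,b)$, with $S\subseteq[m]$ and $b=\pm1$, a codeword $c(S,b)\in\{\pm1\}^n$. We require distinct pairs to have codewords whose inner product has modulus at most $n/2$. The Gilbert–Varshamov greedy choice works: each codeword excludes a fraction at most $2e^{-n/8}$ of the cube, and $2^{m+2}e^{-m}<1$.

Given the permutations, let $S_v$ be the set of the first $m'$ indices used by $v$. Define signs recursively: roots have $b_v=1$, and the children of $v$ receive the entries of $c(S_v,b_v)$. For non-leaves, put
$$\Theta_v(t)=\sum_{t'<t}(2\pi^v_{t'}-m-1),\qquad\chi_{v,\ell}=\begin{cases}1,&\ell\notin S_v,\\-(m-m')/m',&\ell\in S_v.\end{cases}$$
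For leaves, put $\Theta_v=0$. Then $|\Theta_v|\le m^2$, $\Theta_v(m)=0$, $\sum_\ell\chi_{v,\ell}=0$ and $|\chi_{v,\ell}|\le2$.

*Step 2: amplitudes.* Let $U_1,\dots,U_{J+1}$ be independent and uniform on $[n_1]$, where $n_1=\lfloor m/(20(J+1))\rfloor$. For tree $j\in\{1,2,3\}$, put
$$t_j=\lceil(0.5+0.1j)m\rceil,\qquad\psi_j(t)=\Pr(t_j+U_1+\dots+U_{J+1}\le t).$$
Let $\mathsf D$ be the forward difference. For $1\le h\le J+1$, the sequence $\mathsf D^h\psi_j$ is supported in $I_j=[t_j,t_j+m/20]$. Placing each difference on a separate convolution factor gives $|\mathsf D^h\psi_j|\le(2/n_1)^h$. Define
$$a_{j,0}(t)=\varrho^t\big(1+(m^{120}-1)\psi_j(t)\big),\qquad a_{j,h}(t)=\varrho^t(m^{120}-1)(\varrho/\beta)^h\,\mathsf D^h\psi_j(t)\quad(h\ge1).$$
Direct substitution gives
$$a_{j,h}(t+1)=\varrho a_{j,h}(t)+\beta a_{j,h+1}(t),\qquad a_{j,0}(0)=a_{j,0}(m)=1.\tag{18}$$
Since $J+1\le861\log m$, the number $\beta n_1/2$ is at least an absolute multiple of $\kappa$, and so at least $\sqrt\kappa$. Consequently,
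$$|a_{j,J+1}(t)|\le m^{120}\kappa^{-(J+1)/2}\le m^{-310}.\tag{19}$$

*Step 3: prescribed trajectories.* A node $v$ of depth $h$ in tree $j$ is to follow
$$x_v(t)=w_v\big(a_{j,h}(t)b_v+m^{-240}\varrho^t\Theta_v(t)\big).\tag{20}$$
Call the second term its *signal*. The signal has modulus at most $m^{-238}w_v$, and at most $m^{-310}w_v$ when $t\ge0.6m$. Prescribe the inputs
$$u_{v,\ell}=\begin{cases}w_v\big(\beta a_{j,h+1}(t)b_v\chi_{v,\ell}+m^{-240}\varrho^{t+1}(2\ell-m-1)\big),&h<J,\\ w_v\beta a_{j,J+1}(t)b_v,&h=J.\end{cases}$$
Whenever $a_{j,h+1}(t)\ne0$, we have $t>m'$ and therefore $\chi_{v,\pi^v_t}=1$. By (18), the path (20) satisfies $x_v(t+1)=\varrho x_v(t)+u_{v,\pi^v_t}$. The inputs of a non-leaf sum to zero over $\ell$.

Recorder $(v,s)$ has action set $[0,1]$, starts at $0$, and updates by $x\mapsto\mathbb P_{[0,1]}[\varrho_0x+u]$. Its input does not depend on $\ell$ and is
$$u=\begin{cases}m^{-303}w_v(\Theta_v(s)+m^2),&t=s,\\-2m^{-301}w_v,&t=m-1,\\0,&\text{otherwise}.\end{cases}$$
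At times $0$ and $m$, the roots equal $1$ and all other players equal $0$. This state is $x_0$.

*Step 4: separation of prescribed states.* Consider the finitely many states obtained for $0\le t<m$ and all choices of permutations. Add the origin, regarded as occurring at a separate time, with all amplitudes, signals and inputs zero. Let $\Delta$ be the difference of two such states.

First, states at different times satisfy
$$\|\Delta_{\rm roots}\|\ge m^{-121}.\tag{21}$$
Indeed, two times divide the cycle of $m$ steps into two arcs. At most two of the disjoint intervals $I_j$ meet both arcs. For a remaining $j$, the amplitude $a_{j,0}$ is multiplied by $\varrho$ at every step of one arc. Since $a_{j,0}\ge m^{-120}$, the root actions differ by at least $(1-\varrho)m^{-120}-2m^{-238}\ge m^{-121}$. The comparison with the origin is immediate.

Second, states at the same time $t\ge0.6m$ with different sets $S_v$ satisfy
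$$\|\Delta_{{\rm rec}(v)}\|\ge m^{-306}w_v,\tag{22}$$
where ${\rm rec}(v)$ denotes the recorders of $v$. This holds because the integers $\Theta_v(1),\dots,\Theta_v(m')$ determine $S_v$, and $\varrho_0^m\ge m^{-3}$.

*Step 5: Lipschitz bounds for the inputs.* Let ${\rm ch}(v)$ be the children of $v$. Write $o\preceq v$ if $o$ is $v$ or an ancestor of $v$. For nodes, define the seminorms
$$p_v(\Delta)=5\beta\|\Delta_{{\rm ch}(v)}\|+p'_v(\Delta),$$
$$p'_v(\Delta)=m^{-10}w_v\|\Delta_{\rm roots}\|+m^{-3}\Big(\sum_{o\preceq v}\frac{w_v^2}{w_o^2}\|\Delta_{{\rm rec}(o)}\|^2\Big)^{1/2}.$$
For a recorder of $v$, let $p=p'=m^{-10}w_v\|\Delta_{\rm roots}\|+m^{-3}|\Delta_v|$. The squared weights of the descendants of $o$ at any fixed depth sum to $w_o^2$. Summing over all players therefore gives
$$\sum p'(\Delta)^2\le m^{-4}\|\Delta\|^2.\tag{23}$$

We claim that each player's prescribed inputs differ by at most its $p(\Delta)$.

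Take a non-leaf $v$. Let $A,A'$ be the two values of $a_{j,h+1}$, and let $P,P'$ be the action vectors of its children with the signals removed. If the pairs $(S_v,b_v)$ agree, then $\|P-P'\|=w_v|A-A'|$. Otherwise, the code property gives
$$\|P-P'\|^2\ge w_v^2(A^2+A'^2-|AA'|)\ge\tfrac34w_v^2\max\{A^2,A'^2\}.$$
In either case, the first terms of $u_{v,\ell}$ differ by at most $5\beta\|P-P'\|$.

At different times, restoring the children's signals and the second input term costs at most $12m^{-238}w_v$. This is at most $p'_v(\Delta)$ by (21).

At equal times, the inputs can differ only if $t\ge0.6m$ and $S_o$ differs for some $o\preceq v$. Restoring the signals then costs at most $10m^{-310}w_v$, which is at most $p'_v(\Delta)$ by (22).

For a leaf, (19) bounds the entire difference by $2m^{-310}w_v$, and the same two cases apply. For a recorder, different times are covered by (21). At equal times its inputs can differ only for $t=s$. There $|\Delta_v|\ge m^{-300}w_v|\Theta_v(s)-\Theta'_v(s)|$, so the term $m^{-3}|\Delta_v|$ suffices. This proves the claim.

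*Step 6: the game.* Extend each input as a constant on a small $p$-ball around each prescribed state. For a sufficiently small radius, this extension is $2p$-Lipschitz. Extend it to the whole space by McShane's formula $u(x)=\inf_{x'}\{u(x')+2p(x-x')\}$ [17], and mollify with a smooth kernel of sufficiently small support. For non-leaves, subtract the average over $\ell$. The resulting functions are smooth and $4p$-Lipschitz. They keep their prescribed values and are constant near the prescribed states.

Let $\varrho_v=\varrho$ for nodes and $\varrho_v=\varrho_0$ for recorders. Set
$$F_{v,\ell}(x)=\frac{(1-\varrho_v)x_v-u_{v,\ell}(x)}\alpha,\qquad f_v(x;\ell)=\int_0^{x_v}F_{v,\ell}(r,x_{-v})\,dr.$$
Give the nodes action intervals that contain all prescribed values in their interiors.

By (23) and $4m^{-2}\le\alpha\mu$, every tuple operator has Lipschitz constant at most $L/4+20\beta/\alpha+\mu\le L$. In the averaged operator, the non-leaf inputs vanish. What remains is a diagonal map with entries at least $2\mu$, plus a $\mu$-Lipschitz map. Hence $F$ is $\mu$-strongly monotone.

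An input depends on the player's own action only through $p'$, so each component cost is $\mu$-strongly convex in that action. All component gradients vanish at $0$, so $x_\star=0$ and $\sigma=0$. By Step 3, every epoch maps $x_0$ to itself. This proves (i).

*Step 7: a common permutation.* Now all sets $S_v$ equal one set $S$. Replace each tree by a root followed by $J$ layers of $n$ nodes. Every non-root has weight $n^{-1/2}$, and each layer carries the signs $c(S,1)$. Only roots have signals and recorders, so the second input term is omitted for all other nodes.

Let ${\rm ch}(v)$ be the entire next layer, and replace the first term of $p_v$ by $5\beta w_v\|\Delta_{{\rm ch}(v)}\|$. In Step 5, the vector $P$ now has norm $|A|$, and the first input terms differ by at most $5\beta w_v\|P-P'\|$. The squared weights in each layer sum to one, so the other estimates are unchanged. There are $3(1+nJ+m')\le Cm\log m$ players. This proves (ii).

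*Step 8: SGD and finite communication.* If $\sigma=0$ and $\alpha\le\mu/L^2$, unbiasedness and nonexpansiveness show that SGD satisfies
$$\mathbb E\|x_{t+1}-x_\star\|^2\le(1-2\alpha\mu+\alpha^2L^2)\,\mathbb E\|x_t-x_\star\|^2\le e^{-\alpha\mu}\,\mathbb E\|x_t-x_\star\|^2.\tag{24}$$
Our stepsize qualifies because $m\ge\kappa^3$, and $e^{-\alpha\mu m}=1/m$.

For Remark 2, the estimation error is at most $q^\tau\sqrt N\operatorname{diam}\Omega$. Near a prescribed state the inputs are constant, so the exact update contracts deviations by the factor $\varrho_0$. By induction, for large $\tau$ the deviation from the prescribed trajectory stays below $q^\tau\sqrt N\operatorname{diam}\Omega/(1-\varrho_0)$. The epoch iterates therefore stay close to $x_0$. ∎

### F Proof of Theorem 3

Inequality (24) gives $L\alpha_{\rm SGD}\ge1/\kappa$. Theorem 1, with $d=1$ and $d=N$, gives the upper bounds on the two logarithms.

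For the converse, take $m=1$ and
$$F(x)=(\mu x_1+\nu x_2,\ \mu x_2-\nu x_1),\qquad\nu^2=L^2-\mu^2,$$
on $[-1,1]^2$, adding uncoupled players if $N>2$. For $\alpha>2\mu/L^2$, the update increases the norm near the origin and never maps a nonzero point to the origin. So every rule has stability limit at most $2/(\kappa L)$.

Whenever Theorem 2 applies, it gives a nonconvergent stepsize with $L\alpha=\kappa\log m/m\le m^{-1/2}$. For player-wise RR, take
$$m=\big\lfloor\exp\sqrt{\log\kappa\,\log N/C}\big\rfloor.$$
For common RR, take $m=\lfloor N/(C\log N)\rfloor$. If the chosen $m$ is at least $\kappa^3$, Theorem 2 supplies the term involving $N$. Otherwise that term is $O(\log\kappa)$, and the preceding example suffices.

For fixed $\kappa$, these bounds give $L\alpha_{\rm PW}=N^{-o(1)}$ and $L\alpha_{\rm COM}=O(\log^2N/N)$. ∎
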